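# The Coding Advantage in Robust Consensus over Networks with Limited Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noisy linear consensus on an undirected network of $n$ nodes, where each edge can carry only a limited number of real signals. These signals may be coordinates of the state (an *assignment*) or fixed linear combinations of them (a *code*). Codes are modeled by constant symmetric matrix weights between $0$ and $I$. We ask how much additional capacity an assignment needs in order to match a code. On every network and in every state dimension, multiplying the capacities by $\varepsilon^{-5}\exp(O(\sqrt{\log n\log\log n}))$ suffices to match any code within a factor of $1+\varepsilon$, both in steady state variance and in convergence rate. Conversely, we construct networks on which every assignment has $\beta=\exp(\Omega(\sqrt{\log n}))$ times the variance of a code, even when it is given $\beta$ times the capacity. Thus the worst-case value of coding, measured in capacity, is $\exp((\log n)^{1/2+o(1)})$.

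## 1 Introduction

The steady state variance of the states is a standard measure of how well a consensus network withstands noise [2, 3]. Yazıcıoğlu and Speranzon [1] posed the problem of minimizing it by a time-invariant design, when the states lie in $\mathbb R^k$ and each edge $e$ can carry only $c_e$ numbers. They assign a subgraph to each coordinate. For complete and circulant graphs of minimum capacity, they obtain optimal and approximate assignments, respectively. The same capacity constraint also allows an edge to carry $c_e$ linear combinations of the coordinates. Such compression has been studied through cellular sheaves and matrix weights [4, 5, 6], mainly with regard to when consensus is reached. This raises the question of how much is lost, on an arbitrary network, by sending only coordinates.

In this paper, we determine that loss up to a factor of $\sqrt{\log\log n}$ in the exponent. The comparison is with constant symmetric weights $0\preceq W_e\preceq I$ of rank at most $c_e$, which we call codes. Our first main result (Theorem 4.6) replaces any code by an assignment that uses $\varepsilon^{-5}\exp(O(\sqrt{\log n\log\log n}))$ times the capacity. The covariance matrix of every coordinate is then at most $1+\varepsilon$ times the average covariance matrix under the code. The bound does not depend on $k$, and it holds for all graphs and capacities. Our second main result (Theorem 4.9) shows that a factor of $\exp(\Omega(\sqrt{\log n}))$ can be necessary, even if the variance may grow by the same factor.

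The closest results concern network coding for multiple unicasts in undirected networks. Coding can increase throughput [7], and the worst-case gain is logarithmic in the number of sessions [8]. For completion times, the worst-case gain is polylogarithmic [9]. In our setting the gain exceeds every power of $\log n$. Spectral sampling and rounding methods [10, 11] approximate a given scalar-weighted Laplacian by subgraphs. Example 3.2 shows that the averaged Laplacian of a code can be out of reach for assignments, so our proof uses the ranks of the weights directly.

The upper bound uses Räcke's decomposition trees [12] and a telescoping argument adapted from the fundamental lemma of real interpolation [14]. The lower bound uses the Mermin–Peres magic square [15, 16] and parallel repetition [17]. Amplifying a coding gap by substituting networks for edges is an idea used in [9, 18]. Our use of costly terminal edges to force longer paths resembles the hardness reduction in [19].

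## 2 Preliminaries

### 2.1 Notation

Logarithms are natural. Inequalities and absolute values of vectors are entrywise, and $A^+$ denotes the pseudoinverse. For a real $k\times k$ matrix $A$ with singular values $s_i$, we write $\|A\|=\max_i s_i$ and

$$
\tau(A)=\frac{\operatorname{tr}A}{k},\qquad \operatorname{rk}A=\frac{\operatorname{rank}A}{k},\qquad \|A\|_1=\frac1k\sum_i s_i,\qquad \|A\|_2^2=\frac1k\sum_i s_i^2 .
$$

Then $|\tau(A)|\le\|A\|_1\le\min\{\|A\|_2,\ \|A\|\operatorname{rk}A\}$. We also need

$$
\operatorname{rk}(A+B)\le p\ \Longrightarrow\ \|A+B\|_1\le p\|A\|+\|B\|_1, \tag{1}
$$

$$
\operatorname{rk}B\le\tfrac12\ \Longrightarrow\ \|tI-B\|_1\ge |t|/2\quad (t\in\mathbb R). \tag{2}
$$

For (1), multiply on the left by the projection onto the range of $A+B$. For (2), multiply on the right by the projection onto $\ker B$.

When the graphs under discussion have at most $N$ nodes, $\kappa\ge1$ denotes a quantity bounded by a fixed polynomial in $\log N$. Its value may change from line to line.

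### 2.2 Flows

Edges are given arbitrary orientations, and auxiliary graphs may have parallel edges. We denote the signed incidence vector of an edge by $b_e$, and the set of edges with exactly one end in $S$ by $\delta S$. For edge weights $w$, let $w(\delta S)=\sum_{e\in\delta S}w_e$.

A *flow* $F$ assigns a real number, or a square matrix, to each edge. Its *divergence* is $\partial F=\sum_e b_e\otimes F_e$. A *circulation* is a flow with zero divergence. A *demand* $D$ assigns values with zero sum to the nodes, and $D(S)=\sum_{v\in S}D_v$. Thus $\partial F(S)$ is a signed sum of the $F_e$ over $\delta S$. Flows and demands are extended by zero when edges or nodes are added.

On a connected graph with Laplacian $L$, Thomson's principle states that $d^\top L^+d$ is the minimum of $\sum_e f_e^2$ over real flows with $\partial f=d$.

A *rounding* of a real flow $f$ is a random flow $\hat f$ with $\partial\hat f=\partial f$ and $\mathbb E\hat f=f$. It is *bounded by* a random vector $h$ if the two are coupled so that $|\hat f|\le h$. If $\partial f$ is integral, total unimodularity gives a rounding with $\hat f_e\in\{\lfloor f_e\rfloor,\lceil f_e\rceil\}$. This rounding satisfies

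$$
\mathbb E|\hat f_e|=|f_e|,\qquad \operatorname{Var}|\hat f_e|\le|f_e|. \tag{3}
$$

### 2.3 Decomposition Trees

Let $(V,w)$ be a weighted graph, and let $T$ be a rooted tree with leaf set $V$. We identify a node of $T$ with the set $S$ of leaves below it. The edge from $S$ to its parent $S^\uparrow$ is also called $S$, and it has weight $m_S=w(\delta S)$. The *tree flow* of a demand $D$ on $V$ puts $D(S)$ on this edge. Its divergence is $D$.

**Theorem 2.1** (Räcke [12]; see also [13, Section 2.1]). *Every weighted graph with at most $N$ nodes has such a tree, of height $O(\log N)$, with the following property. Any multicommodity flow problem between leaves that is feasible in $T$ with capacities $m$ is feasible in the graph with capacities $O(\log^3N)\,w$.*

We call $T$ a *decomposition tree*. For a disconnected graph, the trees of the components are joined under a common root. We suppress nodes with one child, so $T$ has at most $|V|$ internal nodes. Every flow that we place on a tree vanishes on edges of weight zero. Such edges are omitted when the tree is regarded as a weighted graph.

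**Definition 2.2** (Embedding). Let $V'\supseteq V$. A weighted graph $(V',w')$ *embeds* in $(V,w)$ with congestion $\kappa$ if there are a linear map $\pi:\mathbb R^{V'}\to\mathbb R^V$ fixing $\mathbb R^V$ and, for each edge $i$ of the former graph, a real flow $\phi_i$ on the latter, such that
$$
\partial\phi_i=\pi b_i,\qquad \sum_i w'_i|\phi_i|\le\kappa w .
$$

Embeddings can be composed, and their congestions multiply.

**Lemma 2.3.** *A decomposition tree embeds in its graph with congestion $\kappa$.*

*Proof.* We define a probability vector $\pi_S$ on each tree node $S$. At a leaf it is the point mass. At an internal node, let $M_S=\sum_C m_C$ and $M_S\pi_S=\sum_C m_C\pi_C$, where $C$ ranges over the children. If $M_S=0$, choose $\pi_S$ arbitrarily. Since $m_S\le M_S$, induction gives $M_S\pi_S(R)\le m_R$ for every proper descendant $R$ of $S$.

For each tree edge $S$, request $m_S\pi_S(u)\pi_{S^\uparrow}(v)$ units of flow from $u$ to $v$, for all leaves $u,v$. These requests can cross a tree edge $R$ only if $S^\uparrow\supsetneq R$. Those with a common parent $S^\uparrow=A$ place a load of at most $2M_A\pi_A(R)\le2m_R$ on $R$. The total load on $R$ is therefore $O(\log N)m_R$.

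By Theorem 2.1, there are flows $\phi_S$ with $\partial\phi_S=\pi_S-\pi_{S^\uparrow}$ and $\sum_S m_S|\phi_S|\le\kappa w$. Let $\pi$ send each node $S$ to $\pi_S$. ∎

### 2.4 Consensus Networks

Let $\mathcal G=(V,E)$ be a simple graph with $n\ge3$ nodes, each with a state in $\mathbb R^k$. Given symmetric weights $0\preceq W_e\preceq I$, consider

$$
\dot x=-\mathcal Lx+\xi,\qquad \mathcal L=\sum_e b_eb_e^\top\otimes W_e ,
$$

where $\xi$ is standard white noise. The deviation of the states from their average has finite steady state variance exactly when

$$
\ker\mathcal L=\mathbf 1\otimes\mathbb R^k. \tag{4}
$$

Its covariance is then $\mathcal L^+/2$, and the convergence rate is the smallest positive eigenvalue $\lambda_{k+1}(\mathcal L)$.

Let $\Sigma$ be the $n\times n$ matrix obtained by applying $\tau$ to each block of $\mathcal L^+$. Thus $\Sigma/2$ is the covariance of one coordinate, averaged over the $k$ coordinates. It is positive definite on $\mathbf 1^\perp$. The steady state variance is

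$$
\mathcal H(W)=\frac{1}{2n}\operatorname{tr}\mathcal L^+=\frac{k}{2n}\operatorname{tr}\Sigma=\frac{k}{2n^2}\sum_{u<v}b_{uv}^\top\Sigma\, b_{uv}, \tag{5}
$$

where $b_{uv}$ is the incidence vector of the pair $u,v$. For a scalar state and unit weights, this is the measure $\mathcal H^*(\mathcal G)=\operatorname{tr}(L^+)/(2n)$ of [1]. That measure is infinite for a disconnected graph.

**Lemma 2.4.** *Assume (4). For a real demand $d$, let $F^d_e=W_e(b_e^\top\otimes I)\mathcal L^+(d\otimes I)$. Then*
$$
\partial F^d=d\otimes I,\qquad \sum_e\|F_e^d\|_2^2\le d^\top\Sigma d .
$$
*Conversely, if a flow $F$ satisfies $\partial F=d\otimes I$ and $W_eF_e=F_e$ for all $e$, then $d^\top\Sigma d\le\sum_e\|F_e\|_2^2$.*

*Proof.* The identity follows from $\mathcal L\mathcal L^+(d\otimes I)=d\otimes I$, and the first inequality from $W_e^2\preceq W_e$. For the converse, note that $\sum_e\tau(F_e^\top F_e^d)=d^\top\Sigma d$, and apply the Cauchy–Schwarz inequality. ∎

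## 3 Problem Formulation

Each edge $e$ has a capacity $c_e\in\mathbb Z_+$. If $W_e=A_e^\top A_e$ and $A_e$ has $c_e$ rows, each endpoint $v$ needs to send only $A_ex_v$ over $e$.

**Definition 3.1** (Codes and Assignments). A *code* is a family of weights $0\preceq W_e\preceq I$ that satisfies (4) and has $\operatorname{rank}W_e\le c_e$. An *assignment with overhead $\beta$* is a family of spanning subgraphs $\mathcal G_1,\dots,\mathcal G_k$ in which each edge $e$ appears at most $\beta c_e$ times. Its variance is $\sum_\ell\mathcal H^*(\mathcal G_\ell)$.

The problem in [1] is to minimize the variance of an assignment with overhead $1$. Assignments with overhead $1$ and finite variance are the codes whose weights are diagonal with entries in $\{0,1\}$. The minimum cut condition of [1] extends to all codes:

$$
c(\delta S)\ge k\qquad(\emptyset\ne S\subsetneq V). \tag{6}
$$

Otherwise, some $z\ne0$ is annihilated by every weight in the cut, and $\mathbf 1_S\otimes z$ violates (4).

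We define the *coding advantage* $\beta^*(n)$ as the infimum of all $\beta$ with the following property. For every network with $n$ nodes, every $k$, all capacities and every code $W$, some assignment with overhead $\beta$ has variance at most $2\mathcal H(W)$.

One might try to bound $\beta^*(n)$ by approximating the scalar Laplacian with weights $\tau(W_e)$. The next example shows that this can require polynomial overhead.

**Example 3.2.** Join $s$ and $t$ by $k$ internally disjoint paths of length $k$, so that $n\le k^2$. On each path, one edge has capacity $1$ and the others have capacity $k$. With scalar weights $c_e/k$, the effective resistance between $s$ and $t$ is less than $2$. In an assignment with overhead $\beta$, the average subgraph contains at most $\beta$ whole paths. By convexity, the average resistance is at least $k/\beta$.

## 4 Main Results

Lemma 2.4 turns a code into matrix flows of low rank. Our plan is to turn these into random real flows, so that an edge of small normalized rank is used with small probability. The supports of the real flows will form the assignment.

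### 4.1 Rounding Real Flows

We first show that many real flows can be rounded under one random bound.

**Lemma 4.1.** *For every weighted graph $(V,w)$ with at most $N$ nodes, there is a random vector $h$ of nonnegative integers, with $\mathbb Eh_e^2\le\kappa(w_e+w_e^2)$, that has the following property. If $|f|\le w$, and $\partial f(S)=0$ whenever $w(\delta S)<1$, then $f$ has a rounding bounded by $h$.*

*Proof.* Delete the edges of weight zero and take a decomposition tree. We construct flows $\chi_i$ with integral divergences and $\sum_i|\chi_i|\le\kappa w$, such that every permitted $f$ equals $\sum_it_i\chi_i$ with $|t_i|\le\kappa$.

This is enough. Round the $\chi_i$ independently as in (3), and set $\hat f=\sum_it_i\hat\chi_i$ and $h=\lceil\kappa\rceil\sum_i|\hat\chi_i|$. The bound on $\mathbb Eh_e^2$ follows from (3) and independence.

Place a set $A_v$ of $\lfloor m_v\rfloor$ tokens at each leaf $v$. At an internal node $S$, let $A_S^*$ be the union of the sets $A_C$ of its children. Choose a subset $A_S\subseteq A_S^*$ of size $\min\{|A_S^*|,\lfloor m_S\rfloor\}$. On each $A_S^*$, place a bounded-degree expander in which every cut has at least as many edges as its smaller side has tokens.

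If an expander edge crosses a tree edge $R$, it belongs to a proper ancestor of $R$ and has an end in $A_R$. There are $O(\log N)m_R$ such edges. Theorem 2.1 therefore gives a unit flow $\psi_i$ between the locations of the ends of each expander edge $i$, with $\sum_i|\psi_i|\le\kappa w$.

Let $d=\partial f$. The assumptions give $|d(S)|\le2\lfloor m_S\rfloor$, and induction gives $|d(S)|\le2|A_S|$. Spread $d(S)$ evenly over $A_S$. At an internal node $S$, subtract this spread demand from the sum of those of the children. The result has zero sum on $A_S^*$, and its entries are at most $4$ in absolute value. By the max-flow min-cut theorem, it can be routed in the expander with at most $4$ units per edge. Summing over $S$, we obtain coefficients $|t_i|\le4$ such that
$$
g=f-\sum_it_i\psi_i
$$
is a circulation. Moreover, $|g|\le\kappa w$.

With the flows $\phi_S$ of Lemma 2.3, define the circulations
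$$
\gamma_e=w_e\Big(\mathbf 1_e-\sum_Sb_e(S)\phi_S\Big).
$$
They satisfy $\sum_e|\gamma_e|\le w+\sum_Sm_S|\phi_S|\le\kappa w$. Since $\partial g=0$, we have $g=\sum_e(g_e/w_e)\gamma_e$. The flows $\psi_i$ and $\gamma_e$ form the required family. ∎

### 4.2 Rounding Low-Rank Flows

The singular values of a matrix flow may occur at many scales, which we remove one at a time. Fix an integer $\Delta\ge2$ and a set $P=\{1,\frac12,\frac14,\dots,p_0\}$. In this subsection, $\kappa$ may also depend polynomially on $|P|$. It does not depend on $\Delta$ or on the size of the matrices.

**Definition 4.2** (Graded Network). In a *graded network of depth $J$*, each edge has a *level* $j_e\in\{0,\dots,J\}$ and a *rate* $r_e\in[p_0,1]$. Edges of level $0$ are *low*, and the others are *high*. We put $\mu_e=1$ on low edges and $\mu_e=\Delta$ on high edges. A matrix flow $F$ is *admissible* if:

- (A1) $\|F_e\|\le\Delta^{j_e}$ on every edge;
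- (A2) $\|F_e\|_1\le r_e$ on low edges, and $\operatorname{rk}F_e\le r_e$ on high edges;
- (A3) $\partial F=d\otimes I$ for a real demand $d$ such that $d(S)=0$ whenever $r(\delta S)<1$.

We write $F^{\rm lo}$ and $F^{\rm hi}$ for the restrictions of a flow to the low and high edges. The next lemma replaces the low edges by new edges that carry $\Delta$ times as much.

**Lemma 4.3.** *Let $(V,E)$ be a graded network of depth $J\ge1$, and let $N\ge10|P||V|$. There are a node set $V'\supseteq V$ with $|V'|\le10|P||V|$ and a set $E'$ of new edges on $V'$, with rates in $P$, such that the following hold.*

*(a) There are a linear map $\pi:\mathbb R^{V'}\to\mathbb R^V$ fixing $\mathbb R^V$, and real flows $\phi_i$ on $E$ for $i\in E'$, with $\partial\phi_i=\pi b_i$ and*

$$
\sum_i\Delta|\phi_i(e)|\le\kappa\mu_e,\qquad \sum_ir_i\Delta|\phi_i(e)|\le\kappa\mu_er_e . \tag{7}
$$

*(b) Form the reduced network from $E'$, at level $0$, and the high edges, with their levels lowered by one. For every admissible $F$, there is a flow $F'$ on $E'$ such that $(F'+F^{\rm hi})/(8\Delta)$ is admissible in the reduced network.*

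*Proof.* For $p\in P$, define the weights
$$
w_p(e)=\mu_e\min\{1,r_e/p\}.
$$
A tree edge is called *thick* if its weight is at least $\Delta/2$, and *thin* otherwise. All trees below depend only on the network.

Fix an admissible flow $F$ with $\partial F=d\otimes I$. If $w_p(\delta S)<\Delta/2$, the high edges in $\delta S$ have total rate less than $p/2$. Hence

$$
\operatorname{rk}\partial F^{\rm hi}(S)\le p/2,\qquad\text{and}\qquad \partial F^{\rm hi}(S)=0\ \text{ if }p=p_0. \tag{8}
$$

*Step 1: moving the demand to thick edges.* Let $T$ be a decomposition tree of $(V,w_1)$. For each of its edges,
$$
\|d(S)I-\partial F^{\rm hi}(S)\|_1=\|\partial F^{\rm lo}(S)\|_1\le m_S .
$$
On thin edges, (2) and (8) give $|d(S)|\le2m_S$. Let $g$ be the restriction of the tree flow of $d$ to the thin edges. Then $d'=d-\partial g$ is the divergence of a flow on the thick edges of $T$.

Add $T$ to the network, and call the enlarged node set $V_1$. Give each tree edge $S$ the values $\mu_S=m_S$ and $r_S=1$. This extends $w_p$ to the enlarged graph. The flow $X=F^{\rm lo}-g\otimes I$ satisfies
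$$
\|X_e\|\le2\mu_e,\qquad \|X_e\|_1\le2\mu_er_e,\qquad D:=\partial X=d'\otimes I-\partial F^{\rm hi}.
$$
A cut of weight less than $\Delta/2$ contains no thick edge of $T$, so $d'$ vanishes on it. Thus, for $S\subseteq V_1$ with $w_p(\delta S)<\Delta/2$,

$$
\operatorname{rk}D(S)\le p,\qquad\text{and}\qquad D(S)=0\ \text{ if }p=p_0. \tag{9}
$$

*Step 2: splitting $D$ by rate.* For each $p\in P$, let $T_p$ be a decomposition tree of $(V_1,w_p)$. The internal nodes of different trees are distinct. Write $X=X^{\ge p}+X^{<p}$ according to the rates of the edges. For every edge $S$ of $T_p$,

$$
\|\partial X^{\ge p}(S)\|\le2m_S,\qquad \|\partial X^{<p}(S)\|_1\le2p\,m_S. \tag{10}
$$

Let $U_p$ be the flow on $T_p$ that equals $\partial X^{\ge p}(S)$ on each thick edge $S$ and is zero on thin edges. Let $\bar U_p$ be the tree flow of $D$ minus $U_p$. Then

$$
\partial U_p+\partial\bar U_p=D,\qquad \|U_p(S)\|\le2m_S,\qquad \|\bar U_p(S)\|_1\le4p\,m_S . \tag{11}
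$$

On thick edges, the last bound follows from (10). On thin edges, $\bar U_p(S)=D(S)$, and it follows from (1), (9) and (10).

Since $X^{<p_0}=0$, (9) also gives $\bar U_{p_0}=0$. Consequently, $D=\sum_{p\in P}D_p$, where $D_1=\partial U_1$ and
$$
D_p=\partial(U_p-U_{2p})=\partial(\bar U_{2p}-\bar U_p)\qquad(p<1).
$$
Let $Y_1=T_1$ and $Y_p=T_p\cup T_{2p}$ for $p<1$, with the tree weights $m$. The two expressions for $D_p$, together with (11), show that for every set $S$ of nodes of $Y_p$,

$$
\|D_p(S)\|\le2m(\delta S),\qquad \|D_p(S)\|_1\le8p\,m(\delta S). \tag{12}
$$

For $p=1$, the second bound follows from the first. Moreover, $D_p(S)=0$ if $m(\delta S)<\Delta/2$, because $D_p$ is the divergence of a flow on thick edges.

*Step 3: the new edges.* Let $T'_p$ be a decomposition tree of $Y_p$. The tree flow of $D_p$ vanishes on its thin edges. Replace each thick edge $S$ by $\lceil m_S/\Delta\rceil\le2m_S/\Delta$ parallel new edges of rate $p$, and divide the flow equally among them. Doing this for all $p$ gives a flow $F'$. By (12),
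$$
\partial F'=D,\qquad \|F'_i\|\le2\Delta,\qquad \|F'_i\|_1\le8\Delta r_i .
$$
For each thick edge of $T$, also add one new edge with the same ends, rate $1$ and zero flow. A cut of total rate less than $1$ contains none of these edges, so $d'$ vanishes on it.

Since $\partial(F'+F^{\rm hi})=d'\otimes I$, the flow in (b) satisfies (A3). Conditions (A1) and (A2) follow from the bounds on $F'$ and the admissibility of $F$. For edges that had level $1$, we use $\|F_e\|_1\le\|F_e\|\operatorname{rk}F_e\le\Delta r_e$. This proves (b).

We have $|V_1|\le2|V|$. Each $T_p$ adds at most $2|V|$ nodes, and each $T_p'$ adds at most $6|V|$. Hence $|V'|\le10|P||V|$.

For (a), use Lemma 2.3 to embed $T_p'$ in $Y_p$, then $Y_p$ in $(V_1,w_p)$, and then $(V_1,w_p)$ in $(V,w_p)$. The last two embeddings use $w_{2p}\le w_p$ and $w_1\le w_p$. The additional edges of rate $1$ use the embedding of $T$.

Fix one embedding for each tree. Every added node is internal to exactly one tree, so these compositions define a single map $\pi$. For each $p$, they give
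$$
\sum_{i:\,r_i=p}\Delta|\phi_i|\le\kappa w_p .
$$
Summing over $p$, and using $w_p(e)\le\mu_e$ and $p\,w_p(e)\le\mu_er_e$, gives (7). ∎

We now iterate this reduction. Each level costs a factor of $\kappa$, while the loss in $\Delta$ occurs only once.

**Theorem 4.4.** *For every graded network of depth $J$ with $n$ nodes, there is a random vector $h$ of nonnegative integers with*
$$
\mathbb Eh_e^2\le\mu_e^2K^{J+1}r_e
$$
*such that, for every admissible $F$, the real flow $\tau(F)$ has a rounding bounded by $(\Delta^{j_e}h_e)_e$. Here $K$ is bounded by a fixed polynomial in $J$, $|P|$ and $\log n$.*

*Proof.* Every network obtained by repeated use of Lemma 4.3 has at most $N=n(10|P|)^J$ nodes. Fix this $N$ and argue by induction on the depth. For depth $0$, apply Lemma 4.1 with $w=r$.

For the inductive step, let $h'$ be the random vector for the reduced network, and put $B=K^J$. Then $\mathbb E(h'_i)^2\le Br_i$ on new edges, and $\mathbb E(h'_e)^2\le\Delta^2Br_e$ on the original high edges. Set $h'_e=0$ on the original low edges. Define random weights on $E$ by
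$$
\omega_e=r_e+h_e'+8\Delta\sum_{i\in E'}(h_i'+r_i)|\phi_i(e)| .
$$
Since $h'$ is integral, $\mathbb E(h_i'+r_i)\le2Br_i$ and $\mathbb E(h_i'+r_i)^2\le4Br_i$. By the Cauchy–Schwarz inequality and (7),
$$
\mathbb E\Big(\sum_i\Delta|\phi_i(e)|(h_i'+r_i)\Big)^2\le\Big(\sum_i\Delta|\phi_i(e)|\Big)\Big(4B\sum_ir_i\Delta|\phi_i(e)|\Big)\le\kappa B\mu_e^2r_e .
$$
The first moment is bounded directly by (7). Hence $\mathbb E(\omega_e+\omega_e^2)\le\kappa B\mu_e^2r_e$.

Conditionally on $h'$, apply Lemma 4.1 to $(V,\omega)$ to obtain $h''$, and let $h_e=h_e''+8h_e'$. Then $\mathbb Eh_e^2\le\kappa B\mu_e^2r_e$. This $\kappa$ does not depend on $K$, so we may take $K\ge\kappa$. The distribution of $h$ depends only on the network.

Now let $F$ be admissible, with $\partial F=d\otimes I$. By Lemma 4.3(b) and induction, $\tau(F'+F^{\rm hi})$ has a rounding $\hat g$ with
$$
|\hat g_i|\le8\Delta h_i'\quad(i\in E'),\qquad |\hat g_e|\le8\Delta^{j_e}h'_e\quad(e\text{ high}).
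$$
Also, $|\mathbb E\hat g_i|\le8\Delta r_i$. Consider the random flow on $E$ given by
$$
f=\tau(F^{\rm lo})+\sum_{i\in E'}(\hat g_i-\mathbb E\hat g_i)\phi_i .
$$
It satisfies $|f|\le\omega$ and $\mathbb Ef=\tau(F^{\rm lo})$. Let $\hat g^{\rm hi}$ be the restriction of $\hat g$ to the original high edges. Since $\hat g-\mathbb E\hat g$ is a circulation and $\pi$ fixes $\mathbb R^V$,
$$
\partial f=\partial\tau(F^{\rm lo})-\partial\big(\hat g^{\rm hi}-\tau(F^{\rm hi})\big)=d-\partial\hat g^{\rm hi}.
$$

Suppose that $\omega(\delta S)<1$. Then $r(\delta S)<1$, so $d(S)=0$. In addition, $h'$ vanishes on $\delta S$, so $\partial\hat g^{\rm hi}(S)=0$. Thus Lemma 4.1 applies to $f$, conditionally on $h'$ and $\hat g$. It gives a rounding $\hat f$ bounded by $h''$. The flow $\hat f+\hat g^{\rm hi}$ is the required rounding of $\tau(F)$. ∎

### 4.3 From Codes to Assignments

Fix a code $W$. We first match it for one quadratic performance measure, and then for all such measures at once. Matrices of order $n$ are regarded as operators on $\mathbf 1^\perp$, and $L_H$ denotes the Laplacian of a subgraph $H$.

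**Lemma 4.5.** *Let $0<\eta\le1/10$ and $\Lambda=\log(n/\eta)$. There is $\beta_0=\eta^{-1}\exp(O(\sqrt{\Lambda\log\Lambda}))$ such that, for every $Z\succ0$, some random connected spanning subgraph $H$ satisfies*
$$
\Pr[e\in H]\le\beta_0c_e/k,\qquad \mathbb E\operatorname{tr}(ZL_H^+)\le(1+2\eta)\operatorname{tr}(Z\Sigma).
$$

*Proof.* Scale $Z$ so that $\operatorname{tr}(Z\Sigma)=n-1$.

*Step 1: choosing the demands.* Consider the nonnegative quadratic forms $q_e(\theta)=\|F_e^{Z^{1/2}\theta}\|_2^2$. Let $\bar q_e$ be the mean of $q_e$ on the unit sphere of $\mathbf 1^\perp$. Lemma 2.4 gives $\sum_e\bar q_e\le1$.

If $\bar q_e>0$, then in an eigenbasis $q_e/\bar q_e$ is a convex combination of the variables $(n-1)\theta_i^2$. For uniform $\theta$, their moments are at most those of a squared standard Gaussian. Therefore $\mathbb E\exp(q_e/(4\bar q_e))\le\sqrt2$, and $q_e>16\bar q_e\log n$ has probability at most $\sqrt2\,n^{-4}$.

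A union bound over a uniformly random orthonormal basis gives a basis $\theta_1,\dots,\theta_{n-1}$ for which the demands $d_\alpha=Z^{1/2}\theta_\alpha$ satisfy
$$
\|F_e^{d_\alpha}\|_2^2\le\nu_e^2:=16\bar q_e\log n+n^{-2}\qquad\text{for all }e,\alpha.
$$
Note that $Z=\sum_\alpha d_\alpha d_\alpha^\top$ and $\sum_e\nu_e^2\le17\log n$.

*Step 2: a graded network.* Let $p_0$ be the largest power of $1/2$ not exceeding $\eta/n^2$, and let $\Delta=\lceil\exp\sqrt{\Lambda\log\Lambda}\,\rceil$. For each edge $e$ and each $j\ge0$, make a copy of $e$ with level $j$ and rate
$$
r_{e,j}=\min\{1,\ 2c_e/k,\ 2n^2\nu_e^2\Delta^{2-2j}\}.
$$
Discard the copies of rate less than $p_0$. The resulting network has $|P|=O(\Lambda)$ and depth at most some $J=O(\sqrt{\Lambda/\log\Lambda})$ independent of $Z$.

We have $r_{e,0}=\min\{1,2c_e/k\}$ and $|E|p_0\le1$. By (6), every nontrivial cut has total rate at least $1$. The cut requirement in (A3) is therefore automatic.

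*Step 3: admissible flows.* Fix $\alpha$ and write $F=F^{d_\alpha}$. For each edge $e$, mark the right singular vectors of $F_e$ whose singular values exceed $\nu_e/\sqrt{p_0}$. If $c_e<p_0k$, mark all those with nonzero singular values. At most $p_0k$ vectors are marked for each edge, and at most $\eta k/2$ in total.

Let the columns of $Q\in\mathbb R^{k\times k'}$ be an orthonormal basis of their orthogonal complement. Then $k/k'\le1+\eta$. The flow $\tilde F_e=Q^\top F_eQ$ has divergence $d_\alpha\otimes I_{k'}$ and vanishes on edges with $c_e<p_0k$. With the normalization for size $k'$, it satisfies
$$
\|\tilde F_e\|\le\nu_e/\sqrt{p_0},\qquad \|\tilde F_e\|_2^2\le(1+\eta)\|F_e\|_2^2,\qquad \operatorname{rk}\tilde F_e\le2c_e/k .
$$

Split the singular value decomposition of $n\tilde F_e$ among the copies of $e$. Copy $0$ receives the singular values in $[0,1]$, and copy $j\ge1$ receives those in $(\Delta^{j-1},\Delta^j]$. The displayed bounds show that the part on copy $j$ has normalized rank at most $r_{e,j}$, and that discarded copies receive zero. This flow is admissible.

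*Step 4: sampling.* Take $h$ from Theorem 4.4. Let $H_0$ consist of the edges that have a copy with $h\ne0$, and put
$$
\Gamma=34(J+1)^2\Delta^4K^{J+1}\log n=\exp\big(O(\sqrt{\Lambda\log\Lambda})\big).
$$
Since $h$ is integral, $\Pr[e\in H_0]\le\sum_j\mathbb Eh_{e,j}^2\le\Gamma c_e/k$.

For each $\alpha$, sum the rounding from Theorem 4.4 over the copies of each edge and divide by $n$. This gives a flow $f^\alpha$ on $H_0$ with divergence $d_\alpha$ and mean $\tau(\tilde F)$. As the $d_\alpha$ span $\mathbf 1^\perp$, the graph $H_0$ is connected. Furthermore,
$$
\sum_e(\mathbb Ef_e^\alpha)^2\le(1+\eta)\,d_\alpha^\top\Sigma d_\alpha,\qquad
\sum_e\mathbb E(f_e^\alpha)^2\le\frac{J+1}{n^2}\sum_{e,j}\Delta^{2j+2}K^{J+1}r_{e,j}\le\Gamma .
$$

Let $H$ be the union of $\lceil\Gamma/\eta\rceil$ independent copies of $H_0$. Averaging the corresponding flows and applying Thomson's principle gives
$$
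\mathbb E\,d_\alpha^\top L_H^+d_\alpha\le(1+\eta)\,d_\alpha^\top\Sigma d_\alpha+\eta .
$$
Summing over $\alpha$ proves the lemma with $\beta_0=\Gamma\lceil\Gamma/\eta\rceil$. ∎

**Theorem 4.6.** *There is an absolute constant $C$ such that the following holds. Let $W$ be a code on a graph with $n\ge3$ nodes, with any state dimension $k$ and any capacities, and let $0<\varepsilon\le1$. Then there is an assignment of connected subgraphs $\mathcal G_1,\dots,\mathcal G_k$, with overhead*
$$
\varepsilon^{-5}\exp\big(C\sqrt{\log n\log\log n}\,\big),
$$
*whose Laplacians satisfy $L_\ell^+\preceq(1+\varepsilon)\Sigma$ for every $\ell$. In particular,*
$$
\sum_{\ell=1}^k\mathcal H^*(\mathcal G_\ell)\le(1+\varepsilon)\mathcal H(W),\qquad \min_\ell\lambda_2(L_\ell)\ge\frac{\lambda_{k+1}(\mathcal L)}{1+\varepsilon}.
$$

*Proof.* Let $\eta=\varepsilon/10$. Consider the distributions on connected spanning subgraphs with $\Pr[e\in H]\le\beta_0c_e/k$. Their matrices $\mathbb EL_H^+$ form a nonempty compact convex set.

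Suppose that none of these matrices is $\preceq(1+2\eta)\Sigma$. Separation then gives $Z\succeq0$ such that $\mathbb E\operatorname{tr}(ZL_H^+)>(1+2\eta)\operatorname{tr}(Z\Sigma)$ for all these distributions. By compactness, $Z$ can be perturbed to be positive definite, which contradicts Lemma 4.5. Hence one of the distributions satisfies $\mathbb EL_H^+\preceq(1+2\eta)\Sigma$.

For this distribution, put $X=\Sigma^{1/2}L_H\Sigma^{1/2}$ and $Y=(X^{-1}+\eta I)^{-1}$. Then $0\preceq Y\preceq X$ and $Y\preceq\eta^{-1}I$. Operator convexity of the inverse gives $\mathbb EY\succeq(1+3\eta)^{-1}I$.

The matrix Chernoff inequality [20] states the following. If independent matrices $0\preceq Y_i\preceq RI$ of order at most $n$ satisfy $\sum_i\mathbb EY_i\succeq\mu I$, then $\sum_iY_i\succeq(1-\eta)\mu I$ except with probability at most $n\exp(-\eta^2\mu/(2R))$.

Apply it to $t=\lceil3\eta^{-3}\log(2n)\rceil$ independent copies of $H$. The Laplacian of their union $H'$ dominates the average of their Laplacians. Thus, with probability at least $1/2$,
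$$
L_{H'}^+\preceq\frac{1+3\eta}{1-\eta}\,\Sigma\preceq(1+\varepsilon)\Sigma .
$$
Conditioned on this event, $H'$ contains $e$ with probability at most $\beta_1c_e/k$, where $\beta_1=2t\beta_0$.

Draw $\mathcal G_1,\dots,\mathcal G_k$ independently from the conditioned distribution. Edges of capacity zero are never used. By the scalar Chernoff bound, any other edge is used more than $2\beta_1c_e$ times with probability at most $\exp(-\beta_1/3)<n^{-2}$. Some outcome therefore has overhead
$$
2\beta_1=\eta^{-4}\exp\big(O(\sqrt{\Lambda\log\Lambda})\big).
$$
If $1/\eta\le n$, then $\Lambda\le2\log n$. Otherwise, the exponential factor is $O(1/\eta)$. In both cases the stated overhead follows.

The last two inequalities follow from (5) and from $\|\Sigma\|\le1/\lambda_{k+1}(\mathcal L)$. ∎

### 4.4 Networks with a Large Coding Advantage

We next build a network in which a matrix flow uses paths of two links, while every inexpensive real flow uses at least three links on average. Recursion amplifies the ratio $3/2$.

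#### 4.4.1 The Magic Square

Let $\mathsf X=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $\mathsf Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix}$. The Mermin–Peres square [15, 16] is the array

$$
(O_{yz})=\begin{pmatrix}
\mathsf X\otimes I&I\otimes\mathsf X&\mathsf X\otimes\mathsf X\\
I\otimes\mathsf Z&\mathsf Z\otimes I&\mathsf Z\otimes\mathsf Z\\
\mathsf X\otimes\mathsf Z&\mathsf Z\otimes\mathsf X&\mathsf{XZ}\otimes\mathsf{ZX}
\end{pmatrix}.
$$

Its entries are real symmetric involutions, and those in a common row or column commute. Every row and column has product $I$, except for the last column, whose product is $-I$. A *label* of a row or column is a choice of three signs with the corresponding product. By parity, no choice of labels for all rows and columns agrees in all nine cells.

Now take $m$ copies of the square, and put $R=3^m$. A *row* $y$ or *column* $z$ is an element of $\{1,2,3\}^m$. Its labels consist of one label in each copy. A label $a$ of $y$ gives signs $a(z)\in\{\pm1\}^m$ to the cell $(y,z)$. Similarly, a label $a'$ of $z$ gives it signs $a'(y)$. The two labels *agree* if $a(z)=a'(y)$.

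Raz's theorem [17] states that the value of the $m$-fold repetition of a fixed two-player game of value less than $1$ decays exponentially in $m$. For this game, it gives an absolute constant $\gamma>0$ such that

$$
\text{any choice of one label per row and column agrees on at most }2^{-\gamma m}R^2\text{ cells.} \tag{13}
$$

Each label specifies a joint eigenspace in each copy of the square. Let $Q_{y,a}$ and $Q'_{z,a'}$ be the tensor products of the orthogonal projections onto these eigenspaces. They act on $\mathbb R^{4^m}$ and satisfy

$$
\sum_aQ_{y,a}=\sum_{a'}Q'_{z,a'}=I,\qquad \sum_{a:\,a(z)=\sigma}Q_{y,a}=\sum_{a':\,a'(y)=\sigma}Q'_{z,a'} \tag{14}
$$

for all $y,z$ and $\sigma\in\{\pm1\}^m$. Indeed, both sides of the last identity equal $\bigotimes_{i=1}^m\frac12(I+\sigma_iO_{y_iz_i})$.

#### 4.4.2 The Recursive Network

Given $J\ge1$, let $M=3^J$ and $\theta=16M^8$. Choose $m=O(J)$ so that

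$$
2^{-\gamma m}\le\frac{1}{8M^4\theta^3}. \tag{15}
$$

We define graphs $\mathcal B_0,\dots,\mathcal B_J$ with terminals $s,t$ and a *scale* $u_e>0$ on every edge. The graph $\mathcal B_0$ is a single edge of scale $1$.

The graph $\mathcal B_j$ has nodes $s,s',t$, a node for each row label $(y,a)$, a node for each column label $(z,a')$, and a node for each triple $(y,z,\sigma)$. They are joined as follows.

- An edge of scale $1$ goes from $s$ to $s'$.
- Edges of scale $1/R$, called *gates*, go from $s'$ to each row label and from each column label to $t$.
- For every $y$ and $z$, a *link* goes from each $(y,a)$ to $(y,z,a(z))$, and from $(y,z,a'(y))$ to each $(z,a')$. Every link is a separate copy of $\mathcal B_{j-1}$, with its scales multiplied by $R^{-2}$.

**Lemma 4.7.** *There are orthogonal projections $\Pi_e$ on $\mathbb R^{4^{mj}}$ such that $F_e=u_e\Pi_e$ is a flow on $\mathcal B_j$ with $\partial F=b_{st}\otimes I$, and*
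$$
\sum_eu_e\tau(\Pi_e)=4\cdot2^j-3 .
$$

*Proof.* For $j=0$, take $\Pi_e=1$. For $j\ge1$, use $I$ on the first edge. At a label with projection $Q$, use $Q\otimes I$ on the gate. On each link incident to that label, use the tensor products of $Q$ with the projections of $\mathcal B_{j-1}$.

The gate then carries $R^{-1}Q\otimes I$, and each of the $R$ links carries $R^{-2}Q\otimes I$. So flow is conserved at the labels. Conservation at $s'$ and at the triples follows from (14). The sums $S_j=\sum_eu_e\tau(\Pi_e)$ satisfy $S_0=1$ and $S_j=3+2S_{j-1}$. ∎

For a real flow $f$, define a cost that charges for both its support and its energy:
$$
\mathcal C(f)=\sum_{e:\,f_e\ne0}\Big(u_e+\frac{f_e^2}{u_e}\Big).
$$

**Lemma 4.8.** *For $0\le j\le J$, every real flow of value $\lambda>0$ from $s$ to $t$ in $\mathcal B_j$ has $\mathcal C(f)\ge3^j\lambda$.*

*Proof.* The first edge gives $\mathcal C(f)\ge1+\lambda^2$, which settles $j=0$. Suppose that the claim holds for $j-1$, but $\mathcal C(f)<3^j\lambda\le M\lambda$. Then $1/M<\lambda<M$ and $\mathcal C(f)<M^2$.

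Let $g_i$ be the net flow through link $i$. After rescaling, the induction hypothesis shows that this link costs at least $3^{j-1}|g_i|$. Its first edge shows that it also costs at least $R^2g_i^2$. Hence

$$
\sum_i|g_i|<3\lambda,\qquad \sum_ig_i^2\le M^2/R^2 . \tag{16}
$$

Call a label *active* if its gate carries nonzero flow. Each such gate costs at least $1/R$, so there are $q\le M^2R$ active labels. Let $n_y$ and $n'_z$ count the active labels of row $y$ and column $z$.

Call a cell $(y,z)$ *matched* if an active label of $y$ agrees with an active label of $z$. For each matched cell, choose whichever of $y,z$ has fewer active labels, breaking ties arbitrarily. Mark the links that join those active labels to the nodes $(y,z,\cdot)$. This marks $\min\{n_y,n_z'\}$ links.

Cells with $n_y>\theta$ or $n_z'>\theta$ contribute at most $2q^2/\theta$ marked links. To count the other matched cells, choose an independent uniformly random active label for each row and column that has one, and any label otherwise. The chosen labels agree on each such cell with probability at least $\theta^{-2}$. By (13), there are at most $\theta^22^{-\gamma m}R^2$ such cells. By (15), the total number of marked links is at most
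$$
\frac{2M^4R^2}{\theta}+\theta^32^{-\gamma m}R^2\le\frac{R^2}{4M^4}.
$$
By (16) and the Cauchy–Schwarz inequality, the sum of $|g_i|$ over marked links is at most $1/(2M)<\lambda/2$.

Regard the links as single edges. Decompose the flow from $s'$ to $t$ into cycles and simple paths, all following the direction of the flow. The paths have total value $\lambda$. Each goes from an active row label to an active column label, using either two links or at least four.

Every path with two links uses a marked link, so these paths have total value less than $\lambda/2$. Therefore
$$
\sum_i|g_i|\ge2\cdot\frac\lambda2+4\cdot\frac\lambda2=3\lambda,
$$
which contradicts (16). ∎

**Theorem 4.9.** *There is an absolute constant $c_0>0$ such that the following holds for all sufficiently large $n$, with $\beta=\exp(c_0\sqrt{\log n})$. There are a graph with $n$ nodes, a state dimension $k\le n$, capacities, and a code $W$ of orthogonal projections, for which every assignment with overhead $\beta$ satisfies*
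$$
\sum_{\ell=1}^k\mathcal H^*(\mathcal G_\ell)\ge\beta\,\mathcal H(W).
$$

*Proof.* Let $k=4^{mJ}$. Replace each edge $e$ of $\mathcal B_J$ by a path of $1/u_e$ edges, noting that $1/u_e$ is an integer. Give these edges capacity $\operatorname{rank}\Pi_e$ and weight $\Pi_e$. Call the result the *core*, and let $n_0$ be its number of nodes.

Join every core node other than $s$ to $s$ by a separate new path of $Mn_0$ edges. The graph now has $n_1=2^{O(J^2)}$ nodes. For large $n$, we can choose $J=\Omega(\sqrt{\log n})$ with $3n_1^2\le n$ and $k\le n$. Attach $n-n_1$ leaves to $s$ and $t$, with at least $n/3$ at each.

All edges outside the core have capacity $k$ and weight $I$. They form a connected spanning subgraph, so $W$ is a code.

*The code.* On the core, the flow of Lemma 4.7 has energy $\sum_eu_e\tau(\Pi_e)=4\cdot2^J-3$. By Lemma 2.4, any two leaves $u,v$ have $b_{uv}^\top\Sigma b_{uv}\le4\cdot2^J$.

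There are at most $n_1n$ other pairs of nodes. Each is joined by a path of at most $n_1$ edges of weight $I$, and so has $b_{uv}^\top\Sigma b_{uv}\le n_1$. By (5),

$$
\mathcal H(W)\le\frac{k}{2n^2}\big(2n^2\,2^J+n_1^2n\big)\le2k\,2^J . \tag{17}
$$

*The assignments.* Consider an assignment with overhead $\beta'=(3/2)^J/216$. We may assume that its subgraphs are connected. Let $U_\ell$ be the sum of $u_e$ over the edges of $\mathcal B_J$ whose whole path lies in $\mathcal G_\ell$. The capacities give
$$
\frac1k\sum_\ell U_\ell\le\beta'\sum_eu_e\tau(\Pi_e)\le4\beta'2^J .
$$
Thus $U_\ell\le8\beta'2^J\le M/2$ for at least half of the indices $\ell$.

Fix such an index. By Lemma 4.8, every unit flow from $s$ to $t$ in the core part of $\mathcal G_\ell$ has energy at least $M-U_\ell\ge M/2$. The effective conductance of that part is therefore at most $2/M$. By Dirichlet's principle, it has a potential with values in $[0,1]$, equal to $1$ at $s$ and $0$ at $t$, whose energy is at most $2/M$.

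Extend this potential linearly along the added paths, and give each leaf the value of its neighbor. The energy increases by at most $n_0/(Mn_0)=1/M$. Hence the effective resistance between $s$ and $t$ in $\mathcal G_\ell$ is at least $M/3$.

The same bound holds for the at least $n^2/9$ pairs of leaves on opposite sides. By the scalar case of (5), $\mathcal H^*(\mathcal G_\ell)\ge M/54$. Together with (17), this gives
$$
\sum_\ell\mathcal H^*(\mathcal G_\ell)\ge\frac{k\,3^J}{108}\ge\beta'\,\mathcal H(W).
$$
For a small enough $c_0$ and all large $n$, we have $\beta'\ge\beta$. ∎

Combining Theorem 4.9 with the case $\varepsilon=1$ of Theorem 4.6 gives the following.

**Corollary 4.10.** *For all sufficiently large $n$,*
$$
\exp\big(c_0\sqrt{\log n}\,\big)\le\beta^*(n)\le\exp\big(C\sqrt{\log n\log\log n}\,\big).
$$

## 5 Conclusion

We compared assignments of coordinates with codes given by constant symmetric matrix weights between $0$ and $I$. For fixed $\varepsilon$, a subpolynomial increase in capacity lets an assignment match any code within a factor of $1+\varepsilon$, on every network and in every state dimension. No polylogarithmic increase is sufficient in general.

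The two bounds differ by a factor of $\sqrt{\log\log n}$ in the exponent, and we do not know which is sharp. They compare achievable performance and do not give an efficient method for finding an optimal code. Switching policies, nonsymmetric gains and controllers with memory lie outside the model considered here.

## References

[1] Y. Yazıcıoğlu and A. Speranzon, "High dimensional robust consensus over networks with limited capacity," arXiv:2105.10823, 2021.

[2] G. F. Young, L. Scardovi and N. E. Leonard, "Robustness of noisy consensus dynamics with directed communication," *American Control Conference*, 2010.

[3] B. Bamieh, M. R. Jovanović, P. Mitra and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Automatic Control* 57, 2012.

[4] J. Hansen and R. Ghrist, "Toward a spectral theory of cellular sheaves," arXiv:1808.01513, 2018.

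[5] Q. V. Tran, M. H. Trinh and H.-S. Ahn, "Discrete-time matrix-weighted consensus," arXiv:2006.15530, 2020.

[6] J. Zhu, Y. Lin, J. Liu and A. S. Morse, "Reaching a consensus with limited information," arXiv:2204.00199, 2022.

[7] X. Zhang, B. Li and Z. Li, "Network coding can beat routing in undirected multiple-unicast networks," arXiv:2610.09367, 2026.

[8] "A Θ(log k) worst-case gap between network coding and fractional routing in undirected multiple-unicast networks," arXiv:2612.40124.

[9] B. Haeupler, D. Wajc and G. Zuzic, "Network coding gaps for completion times of multiple unicasts," arXiv:1905.02805, 2019.

[10] D. A. Spielman and N. Srivastava, "Graph sparsification by effective resistances," *SIAM J. Computing* 40, 2011.

[11] L. C. Lau and H. Zhou, "A spectral approach to network design," arXiv:2003.07810, 2020.

[12] H. Räcke, "Minimizing congestion in general networks," *FOCS*, 2002.

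[13] P. Czerner and H. Räcke, "Compact oblivious routing in weighted graphs," arXiv:2007.02427, 2020.

[14] J. Bergh and J. Löfström, *Interpolation Spaces: An Introduction*, Springer, 1976.

[15] N. D. Mermin, "Simple unified form for the major no-hidden-variables theorems," *Physical Review Letters* 65, 1990.

[16] A. Peres, "Incompatible results of quantum measurements," *Physics Letters A* 151, 1990.

[17] R. Raz, "A parallel repetition theorem," *SIAM J. Computing* 27, 1998.

[18] M. Braverman, S. Garg and A. Schvartzman, "Network coding in undirected graphs is either very helpful or not helpful at all," arXiv:1608.06545, 2016.

[19] P. H. Chan, L. C. Lau, A. Schild, S. C. Wong and H. Zhou, "Network design for s-t effective resistance," arXiv:1904.03219, 2019.

[20] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics* 12, 2012.
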